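# Exact Randomization Inference with Oracle Power under Unknown Network Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matched study on a network, the design may determine the distribution of treatment within each matched set while leaving the dependence between nearby sets unknown. Existing tests of no causal effect then model the dependence, guard against its worst case, discard matched sets, or settle for approximate validity. We construct a randomized $p$-value that is exactly uniform under the sharp null hypothesis, for every sample size, every network, and every form of dependence within a specified range. Under conditions on neighborhood sizes, it agrees with probability tending to one with the Monte Carlo $p$-value of an oracle that knows the joint assignment distribution. The test is also unbiased and gives a finite-sample sensitivity analysis for inexact matching. Its construction follows from a characterization of all exact tests as sums of leave-neighborhood-out terms. Our conditions have sharp exponents. Suppose there are $S$ matched sets, the statistic has variance of order $S$, and the assumed and true neighborhoods have sizes at most $S^a$ and $S^{a_0}$. The exact test has oracle power if $a<1/2$ and $a+2a_0<1$. If either inequality is strictly reversed, there are networks on which not even an asymptotically valid test has oracle power.

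## 1 Introduction

### 1.1 Randomization tests with a partly known assignment mechanism

A treatment and an outcome that are both autocorrelated on a network can appear associated when neither affects the other (Lee and Ogburn, 2021). Randomization inference is a natural remedy. Under the sharp null hypothesis the outcomes are fixed, so their dependence needs no model (Rosenbaum, 2002). However, the randomization distribution depends on the joint law of the treatments, which is rarely known in an observational study.

Dong and Lee (2026) study this problem for matched designs. They place only distant units in the same matched set and treat the assignment within each set as uniform. They then bound the covariances between neighboring sets by the Fréchet–Hoeffding inequality. Their test is asymptotically valid when set sizes and neighborhood sizes are bounded.

This protection can be expensive. In their Framingham analysis, a naive $p$-value of about $10^{-8}$ becomes $0.625$. Their smaller covariance bounds depend on sensitivity parameters, and the size is inflated when these are set too low. Their benchmark is an *oracle* test that redraws assignments using the true dependence structure.

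### 1.2 Challenges of exact inference across dependent matched sets

The oracle has exact size in finite samples, and it pays only for the dependence that is present. We ask whether an analyst can have both properties while knowing only an upper bound on the range of dependence.

The null model can have exponentially many free parameters, and it is observed once. Its laws need not be invariant under permutations or sign changes, which are the usual sources of exact tests. The variance of the statistic can be estimated, but the distribution of the studentized statistic still depends on the unknown joint law.

### 1.3 Our contribution

We show that both properties can be attained together.

First, we characterize all tests whose size is exactly $\alpha$ under every locally dependent assignment law (Theorem 1). Second, we construct a $p$-value of this form that is exactly uniform, with no restriction on the sample size, degrees, or variance (Theorem 2). Third, we bound the probability that it differs from the oracle's $p$-value and derive its power (Theorem 3 and Corollary 1). Finally, we show that the growth conditions for oracle power have sharp exponents, even among tests that are only asymptotically valid (Theorem 4).

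Section 2 describes the setting and earlier work. Section 3 gives the construction, Section 4 states its properties, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Background and problem set-up

### 2.1 Literature review

Exact tests under network interference use a known assignment law (Athey, Eckles and Imbens, 2018). When the dependence is unknown, network variance estimators give asymptotic validity (Aronow, Crawford and Zubizarreta, 2018; Kojevnikov, Marmer and Song, 2021), with limits under large clusters established by Kojevnikov and Song (2023). Concentration inequalities give finite-sample validity at the scale of the worst-case variance (Janson, 2004). An exact test is also obtained by retaining only mutually distant matched sets, but this can discard almost all of the data.

The closest work on exact size concerns independent observations. Hoeffding (1977) proved that symmetric unbiased estimators of zero under a moment restriction have a leave-one-out form. Theorem 1 is a network counterpart of that result. Zhu and Duchi (2026) use leave-one-out multipliers to certify the validity of tests of a mean. Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) combine finite-sample validity with asymptotic efficiency, where validity is an upper bound on the size. Zhang, Ramdas and Wang (2024) characterize when an exactly uniform $p$-value with some power exists.

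Our construction uses the differential equation of Stein (1972) and the deletion of neighborhoods familiar from normal approximation (Baldi and Rinott, 1989; Chen and Shao, 2004). In that literature, the resulting identity bounds the error of an approximation. Here it defines the rejection probability itself. To our knowledge, no earlier test has both exact size and oracle power on general dependency graphs, even those of bounded degree.

### 2.2 Notation and the null hypothesis of no causal effect

There are $n$ units with network distances $d_{ij}$, binary treatments $Z_i$, and potential outcomes $Y_i(\mathbf z)$. The sharp null hypothesis is
$$H_0:\quad Y_i(\mathbf z)=Y_i(\mathbf z')\quad\text{for all } i,\mathbf z,\mathbf z'.$$

A design $\mathcal M$ partitions the units into $S$ matched sets. Set $s$ has $n_s$ units, assignment vector $\mathbf Z_s$, and outcome midranks $r_{si}$. Define
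$$W_s=c_s\sum_{i=1}^{n_s}Z_{si}\Big(r_{si}-\frac{n_s+1}{2}\Big),\qquad T=\sum_{s=1}^SW_s,\qquad \sigma^2=\operatorname{Var}(T).$$
The weights $c_s>0$ depend only on the design and ensure $|W_s|\le1$. For a full matching without ties, $c_s=2/(n_s+1)$ makes $T$ twice the centered Mann–Whitney statistic of Dong and Lee (2026).

The analyst chooses a range $\kappa$. Let $G$ be the graph on $\{1,\dots,S\}$ that joins two sets if they contain units at distance at most $\kappa$. Let $\mathcal I(s)$ consist of $s$ and its neighbors, and put $\Delta=\max_s|\mathcal I(s)|$. Our results hold for any graph $G$ and any vector of scores $\mathbf W\in[-1,1]^S$.

### 2.3 Assumptions

Exactness requires only the following condition.

**Condition 1 (Local centering).** For every $s$, $\ \mathbb E\{W_s\mid W_l,\ l\notin\mathcal I(s)\}=0$.

A graph is a *dependency graph* for a random vector if any two disjoint groups of coordinates with no edge between them are independent. The next condition is used to study power.

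**Condition 2 (True dependence).** Some subgraph $G_0$ of $G$ is a dependency graph for $\mathbf W$. Its neighborhoods, each counted with its center, have size at most $\Delta_0\le\Delta$.

The procedure does not use $G_0$, and $G_0=G$ is allowed. Under $H_0$, both conditions hold in each of the following settings. In each, $d_0\le\kappa$ is the true range, $G_0$ joins sets within distance $d_0$, and probabilities are conditional on the stated variables.

**(a) The post-matching model.** Given the design and outcomes, each $\mathbf Z_s$ is uniform on the set $\Omega_s$ of its rearrangements. Groups of sets more than $d_0$ apart have independent assignments. This is the model in which Dong and Lee (2026) conduct inference.

**(b) Sets formed without using treatments or outcomes.** Given the covariates, network, and outcomes, groups of units more than $d_0$ apart have independent treatments. The propensity is constant within each set. Then $\mathbb EW_s=0$ because the centered ranks sum to zero. Units in a set need not be distant from one another.

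**(c) Sets formed using treatments.** The design does not use the outcomes and keeps the units of each set more than $d_0$ apart, as dual-penalty matching does. Given the covariates, network, and treatments, groups of units more than $d_0$ apart have independent outcomes, and outcomes are identically distributed within sets. The ranks in a set are then exchangeable, so $\mathbb EW_s=0$. The treatments may be arbitrarily dependent.

Setting (a) is an assumption about the law after matching, since conditioning on a design computed from the treatments can change their distribution (Pimentel and Huang, 2024). Settings (b) and (c) avoid this issue.

## 3 Leave-neighborhood-out tests

### 3.1 The form of an exact test

A test $\varphi$ maps the data to a rejection probability. We call it *exact* if $\mathbb E\varphi=\alpha$ under every null law.

**Theorem 1 (Characterization of exact tests).** *Let $\Omega_1,\dots,\Omega_S$ be finite sets. Let $\mathcal P$ be the family of laws on $\prod_s\Omega_s$ with uniform marginals and dependency graph $G$. A function $\varphi$ has mean $\alpha$ under every law in $\mathcal P$ if and only if*
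$$\varphi(\mathbf z)=\alpha+\sum_{s=1}^S\varphi_s\big(\mathbf z_s,(\mathbf z_l)_{l\notin\mathcal I(s)}\big),\tag{1}$$
*where each $\varphi_s$ sums to zero over its first argument.*

This restriction is severe. Consider matched pairs with scores $\pm1$ and a connected graph $G$. The proof shows that an exact test depending only on $T$ must be affine in $T$, so its power never exceeds $2\alpha$.

The difficulty is to find a function of the form (1) that is close to a Gaussian test on typical data and lies in $[0,1]$ on *all* data. Truncating it to $[0,1]$ would generally destroy exactness.

### 3.2 Construction of the p-value

For $\mathbf x\in[-1,1]^S$, let $\mathbf x^{(s)}$ be $\mathbf x$ with the coordinates in $\mathcal I(s)$ set to zero. Write $\nabla_sP(\mathbf x)=P(\mathbf x)-P(\mathbf x^{(s)})$. Condition 1 gives
$$\mathbb E\sum_sW_s\,F(\mathbf W^{(s)})=0\quad\text{for every bounded measurable }F.\tag{2}$$
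Write
$$T(\mathbf x)=\sum_sx_s,\qquad V(\mathbf x)=\sum_sx_s\nabla_sT(\mathbf x)=\sum_s\sum_{l\in\mathcal I(s)}x_sx_l.$$
Thus $V$ is the usual network variance estimator. When $V>0$, let $u=T/\sqrt V$.

**The target.** Fix an integer $B\ge1$, which plays the role of the number of Monte Carlo draws. The probability that exactly $j$ of $B$ independent standard normal draws exceed $u$ is
$$b_j(u)=\binom Bj\{1-\Phi(u)\}^j\,\Phi(u)^{B-j},\qquad j=0,\dots,B.$$
The function $\bar b_j=b_j-1/(B+1)$ has mean zero under $\mathcal N(0,1)$. Define
$$g_j(u)=e^{u^2/2}\int_u^\infty\bar b_j(r)e^{-r^2/2}\,dr,\qquad\text{so that}\qquad ug_j(u)-g_j'(u)=\bar b_j(u).\tag{3}$$

If $F=V^{-1/2}g_j(u)$ is inserted in the sum in (2), the leading terms of a Taylor expansion give $\bar b_j(u)$. We will shrink $F$ to zero when the other terms are large. Shrinking creates further Taylor terms, so we need a family of statistics that is closed under this operation.

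**The diagnostics.** As in the series of Butcher (1963), rooted trees index such a family. Let $\bullet$ be the tree with one vertex. Let $[\tau_1,\dots,\tau_r]$ be the tree whose root has the unordered subtrees $\tau_1,\dots,\tau_r$, and let $|\tau|$ count vertices. Set
$$T_\bullet=T,\qquad T_{[\tau_1,\dots,\tau_r]}(\mathbf x)=\sum_sx_s\prod_{i=1}^r\nabla_sT_{\tau_i}(\mathbf x).\tag{4}$$
In particular, $T_{[\bullet]}=V$.

Fix an integer $k\ge3$ and a constant $K\ge1$, and let $L=(k-2)!$. When $V>0$, define
$$y_0=\Big(\frac{S\Delta^k}{V^{(k+1)/2}}\Big)^{1/(k-1)},\qquad y_\tau=\frac{T_\tau}{V^{|\tau|/2}(1+u^2/K)^{1/2}}\quad(3\le|\tau|\le k),$$
and combine these into one diagnostic,
$$R=N(\mathbf y):=\Big(y_0^{2L}+\sum_{3\le|\tau|\le k}y_\tau^{\,2L/(|\tau|-2)}\Big)^{1/(2L)}.\tag{5}$$
The exponents inside the parentheses are even integers. Set $R=\infty$ when $V\le0$.

**The $p$-value.** Let $\psi(r)=\exp\{-r/(1-r)\}$ for $0\le r<1$, and $\psi(r)=0$ for $r\ge1$. Define
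$$F_j=\psi(KR)\,V^{-1/2}g_j(u),$$
with $F_j=0$ when $V\le0$, and put
$$\pi_j(\mathbf x)=\frac1{B+1}+\sum_{s=1}^Sx_s\,F_j(\mathbf x^{(s)}),\qquad j=0,\dots,B.\tag{6}$$
Draw $J\in\{0,\dots,B\}$ with probabilities $\pi_j(\mathbf W)$, and report
$$p=\frac{1+J}{1+B}.$$

### 3.3 Computational complexity and the simplest case

The polynomials $T_\tau$ with $|\tau|\le k$ have $O(S\Delta^{k-1})$ monomials in total. Each monomial is affected by at most $k\Delta$ of the deletions. For fixed $k$, computing (6) therefore takes $O(S\Delta^k)$ operations and $S(B+1)$ evaluations of the integrals (3).

For $k=3$, only two statistics are needed besides $T$ and $V$:
$$R^2=\frac{S\Delta^3}{V^2}+\frac{\big\{\sum_sx_s(\nabla_sT)^2\big\}^2+\big\{\sum_sx_s\nabla_sV\big\}^2}{V^2(V+T^2/K)}.$$
Larger values of $k$ are useful when $\kappa$ substantially overstates the true range.

## 4 Randomization-based inference with unknown dependence across matched sets

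### 4.1 Finite-sample exactness

**Theorem 2 (Exact null distribution).** *For each $k\ge3$ there is a constant $K_k\ge1$, depending only on $k$, such that the following hold for every graph $G$, every $B\ge1$, and every $K\ge K_kB^{k+1}$.*

1. *For every $\mathbf x\in[-1,1]^S$, the numbers $\pi_j(\mathbf x)$ are nonnegative and sum to one. If $V(\mathbf x)>0$, then*
$$\frac12\sum_{j=0}^B|\pi_j(\mathbf x)-b_j(u(\mathbf x))|\le3KR(\mathbf x).\tag{7}$$
2. *Under Condition 1, $\Pr(p\le\alpha)=\alpha$ for every $\alpha\in\{1/(B+1),2/(B+1),\dots,1\}$.*
3. *If the conditional means in Condition 1 are all nonpositive, then $\Pr(p\le\alpha)\le\alpha$ at these levels. If they are all nonnegative, then $\Pr(p\le\alpha)\ge\alpha$.*

We assume $K\ge K_kB^{k+1}$ from now on. Subtracting an independent uniform variable on $(0,1/(B+1))$ makes $p$ exactly uniform on $(0,1)$. This gives exact one-sided and two-sided tests at every level.

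Part 3 covers inexact matching and hidden bias, which Dong and Lee (2026) identify as an open direction. Suppose that the conditional mean of $W_s$ is at most a known number $m_s\in[-1,1]$. Applying the procedure to $(W_s-m_s)/2$ gives a test that is valid in finite samples, and exact when the bounds are attained. For pairs with scores $\pm1$, a bound $\Gamma$ on the assignment odds given the distant sets yields $m_s=(\Gamma-1)/(\Gamma+1)$, as in Rosenbaum (2002).

### 4.2 Agreement with the oracle

The oracle draws $T^{(1)},\dots,T^{(B)}$ independently from the true null law of $T$ and reports
$$p^{\mathrm{or}}=\frac{1+\#\{i:T^{(i)}\ge T\}}{1+B}.$$
For $\sigma>0$, define
$$\epsilon=\frac{\Delta_0\sqrt{S\Delta}}{\sigma^2}+\Big(\frac{S\Delta^k}{\sigma^{k+1}}\Big)^{1/(k-1)}.\tag{8}$$

**Theorem 3 (Oracle equivalence).** *Under Conditions 1 and 2, the random draws that produce $p$ and $p^{\mathrm{or}}$ from the same data can be coupled so that*
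$$\Pr(p\ne p^{\mathrm{or}})\le C_kK\epsilon,$$
*where $C_k$ depends only on $k$.*

When $K\epsilon\to0$, the two tests therefore have the same asymptotic power whenever the law of $\mathbf W$ is contiguous to the null law. The next result gives the power directly and includes large effects.

**Corollary 1 (Power).** *Fix $k$ and $\alpha\in(0,1)$. Along a sequence of studies, suppose that Condition 2 holds, $\mathbb EW_s\ge0$ for all $s$, $B\to\infty$, $K\epsilon\to0$, and $\mathbb ET/\sigma\to h\in[0,\infty]$. If $h=\infty$, suppose also that $S\Delta^2\Delta_0/\sigma^4\to0$, which is automatic when $\Delta_0=\Delta$. Then*
$$\Pr(p\le\alpha)\to\Phi(h-z_{1-\alpha}).$$

With $k=3$, it is enough that $S\Delta^3/\sigma^4\to0$ and that $B$ and $K$ grow slowly. Under the regularity conditions of Dong and Lee (2026), $\epsilon=O(S^{-1/2})$. When dependence is strong, so that $\sigma^2$ has order $S\Delta$, it is enough that $\Delta=o(S)$.

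For a comparison, consider independent pairs with scores $\pm1$ on a regular graph $G$. The Fréchet–Hoeffding variance bound equals $S\Delta$, so the test based on it needs a mean shift of order $\sqrt{S\Delta}$. The exact test detects shifts of order $\sqrt S$, with the oracle constant, whenever $\Delta\le S^a$ for some $a<1/2$.

### 4.3 The limits of oracle power

We now show that Theorem 3 covers all growth rates at which oracle power can be guaranteed, apart from the boundary, when $\sigma^2$ has order $S$. Let $\mathcal P(G)$ be the family of laws on $\{-1,1\}^S$ with mean zero and dependency graph $G$.

**Theorem 4 (Sharp exponents).** *Let $0\le a_0\le a<1$.*

1. *Suppose that $a<1/2$ and $a+2a_0<1$. Fix $k\ge3$ with $k>1/(1-2a)$. There is $\gamma>0$ such that $\epsilon=O(S^{-\gamma})$ whenever $\Delta\le S^a$, $\Delta_0\le S^{a_0}$, and $\liminf\sigma^2/S>0$. Hence $B=\lceil S^{\gamma/(k+2)}\rceil$ and $K=K_kB^{k+1}$ satisfy $B\to\infty$ and $K\epsilon\to0$.*

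2. *Suppose that $a>1/2$ or $a+2a_0>1$. For $S$ running through large powers of two, there are graphs $G_0\subseteq G$ with $\Delta\le S^a$ and $\Delta_0\le S^{a_0}$, and laws $P_h$, $h\in\mathbb R$, on $\{-1,1\}^S$ with dependency graph $G_0$, with the following properties.*

   *Under $P_h$, every $\mathbb EW_s$ has the sign of $h$, $\sigma^2/S\to1$, and $T/\sqrt S$ converges in distribution to $\mathcal N(h,1)$. Yet any tests $\varphi$ with $\limsup_S\sup_{P\in\mathcal P(G)}\mathbb E_P\varphi\le\alpha$ satisfy*
$$\limsup_S\int\mathbb E_{P_h}\varphi\ \,\mathcal N(0,A^2)(dh)\le\alpha\qquad\text{for every }A>0.\tag{9}$$

The integral of the oracle's limiting power $\Phi(h-z_{1-\alpha})$ over $h>0$, with the weight in (9), tends to $1/2$ as $A\to\infty$. Thus, for $\alpha<1/2$, no asymptotically valid test in part 2 has oracle power at every $h>0$.

Any graphs $G_0\subseteq G$ arise from a matched study on a weighted network. Take two disjoint copies of $G$ and pair corresponding vertices. Give the edges of $G_0$ length 2 and the other edges length 3, and set $d_0=2$ and $\kappa=3$.

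For $a_0=a$, the threshold in Theorem 4 is a neighborhood size of $S^{1/3}$. For $a_0=0$ it is $S^{1/2}$. The second threshold describes how far an analyst can overstate the range of dependence without a first-order loss of power.

## 5 Discussion

Knowledge of the joint assignment law is not needed for exact size or, in the range described above, for the oracle's first-order power. The argument also applies outside matched studies. For observations $X_s\in[0,1]$ with a common mean and a known dependency graph, taking $W_s=X_s-\mu$ and inverting the test gives a confidence set with coverage exactly $1-\alpha$. Centered indicators do the same for a common quantile of continuous observations. This covers $m$-dependent series, dyadic data, and multiway clustering without stationarity or symmetry.

Several limitations remain. The constant $K_k$ is determined by bounds on finitely many derivatives of explicit functions, but we have not evaluated it numerically, and the value from our proof will be large. We make no claim of useful power in the Framingham design, whose neighborhoods contain a large fraction of its 371 sets. The lower bound concerns the least favorable networks, and we do not settle the boundary between the two regions of Theorem 4. Exactness also requires $\kappa$ to be large enough for Condition 1 to hold.

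Finally, our $p$-value is randomized, as is the oracle's. A nonrandomized test can reject when $\Pr(p\le\alpha\mid\mathbf W)\ge1-\delta$. By Markov's inequality, its size is at most $\alpha/(1-\delta)$.

---

# Supplementary Materials

## S1 Proofs

Throughout, $C$ denotes a constant that depends only on $k$ and may change from line to line. In particular, it does not depend on $G$, $B$, or $K$. Write $\langle u\rangle=(1+u^2)^{1/2}$.

### S1.1 Proof of Theorem 1

Under any law in $\mathcal P$, the variable $\mathbf Z_s$ is uniform and independent of $(\mathbf Z_l)_{l\notin\mathcal I(s)}$. Each $\varphi_s$ therefore has mean zero, which proves sufficiency.

For necessity, we build laws by prescribing moments that factor over components, as in Shearer (1985) and Park and Kwon (2026). Choose an orthonormal basis $e_{s,0}=1,e_{s,1},\dots$ for the uniform law on each $\Omega_s$. For a multi-index $\mathbf i=(i_1,\dots,i_S)$, let $e_{\mathbf i}=\prod_se_{s,i_s}$, and call $\{s:i_s\ne0\}$ its support.

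Assign a free parameter $\theta_{\mathbf i}$ to each multi-index whose support is connected in $G$ and has at least two elements. Put $\theta_{\mathbf i}=0$ when the support has one element. For any $\mathbf i$, define
$$m_{\mathbf i}(\theta)=\prod_D\theta_{\mathbf i|D}.$$
Here $D$ runs over the connected components of the support, $\mathbf i|D$ is $\mathbf i$ with the entries outside $D$ set to zero, and $m_{\mathbf 0}=1$.

For all sufficiently small $\theta$, the function $\sum_{\mathbf i}m_{\mathbf i}(\theta)e_{\mathbf i}$ is a probability density with respect to the uniform law. Under it, $\mathbb Ee_{\mathbf i}=m_{\mathbf i}(\theta)$, so the marginals are uniform. If the supports of $\mathbf i$ and $\mathbf i'$ are disjoint and nonadjacent, then $m_{\mathbf i+\mathbf i'}=m_{\mathbf i}m_{\mathbf i'}$. By linearity, $G$ is a dependency graph, so the law belongs to $\mathcal P$.

Write $\varphi=\sum_{\mathbf i}\hat\varphi_{\mathbf i}e_{\mathbf i}$. The polynomial $\sum_{\mathbf i}\hat\varphi_{\mathbf i}m_{\mathbf i}(\theta)$ equals $\alpha$ near the origin. Distinct multi-indices whose supports have no one-vertex component give distinct nonzero monomials. Hence $\hat\varphi_{\mathbf 0}=\alpha$, and every other nonzero coefficient has a one-vertex component in its support. Let $\varphi_s$ collect the terms in which $s$ is the smallest such vertex. This gives (1). $\square$

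For the remark after the theorem, take $\Omega_s=\{-1,1\}$ and $e_{s,1}(z)=z$. If $\varphi$ depends only on $T$, its coefficients depend only on the size of the support. A connected graph has connected subsets of every size, so $\varphi=\alpha+cT$. Nonnegativity gives $|c|\le\alpha/S$, and therefore $\varphi\le2\alpha$.

### S1.2 Proof of Theorem 2

Call a tuple of vertices *connected* if its entries induce a connected subgraph of $G$. Entries may repeat.

**Lemma S1.** *Let $m=|\tau|\le k$. Then $T_\tau$ is the sum of $x_{s_1}\cdots x_{s_m}$ over some set of connected $m$-tuples. On $[-2,2]^S$,*
$$|\partial T_\tau/\partial x_l|\le C\Delta^{m-1},\qquad|\nabla_sT_\tau|\le C\Delta^m.\tag{S1}$$

*Proof.* The operator $\nabla_s$ keeps exactly those monomials whose tuples meet $\mathcal I(s)$. Concatenating $s$ with connected tuples that meet $\mathcal I(s)$ gives a connected tuple. The first claim follows from (4) by induction.

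There are at most $C\Delta^{m-1}$ connected $m$-tuples containing a given vertex. To see this, choose its position and a spanning tree on the positions, and then choose the remaining entries along that tree. This proves the first bound. The second follows because a deletion changes at most $\Delta$ coordinates. $\square$

Write $\mathbf T(\mathbf x)=(T_\tau(\mathbf x))_{|\tau|\le k}$. We regard $u$, $\mathbf y$, $R$, and $F_j$ as functions of free coordinates $\mathbf t=(t_\tau)$, with $v=t_{[\bullet]}$. They are smooth on $\{v>0\}$, since $y_0>0$ there.

Give the coordinate $y_0$ degree 1 and the coordinate $y_\tau$ degree $|\tau|-2$. Let $D_\lambda$ multiply each coordinate by $\lambda$ raised to its degree. Then
$$N(D_\lambda\mathbf y)=\lambda N(\mathbf y),\qquad y_0\le R,\qquad|y_\tau|\le R^{|\tau|-2}.$$
For $\mathbf x\in[-1,1]^S$ we have $V\le S\Delta$. Therefore, when $V>0$,
$$\Delta/\sqrt V\le y_0\le R.\tag{S2}$$

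**Step 1: Stability under deletion.** We claim that there is $c\in(0,1)$, depending only on $k$, with the following property. Let $\mathbf x,\mathbf x'\in[-1,1]^S$, where either one is obtained from the other by deleting a neighborhood. If $R=R(\mathbf x)\le c$, then every point $\mathbf t'$ on the segment from $\mathbf t=\mathbf T(\mathbf x)$ to $\mathbf T(\mathbf x')$ satisfies
$$v/2\le v'\le2v,\qquad R/2\le R(\mathbf t')\le2R.\tag{S3}$$

By (S1) and (S2), $|t'_\tau-t_\tau|\le CR^{|\tau|}v^{|\tau|/2}$. Hence $|v'/v-1|\le CR^2$ and $|u'-u|\le CR+CR^2|u|$. Since $K\ge1$, the ratio $(K+u'^2)/(K+u^2)$ is within $CR$ of one. It follows that
$$|y_0'-y_0|\le CR^2,\qquad|y'_\tau-y_\tau|\le CR^{|\tau|-1}.$$
Thus $D_{1/R}\mathbf y'$ is within distance $CR$ of $D_{1/R}\mathbf y$, which lies in the compact set $\{N=1\}$. Continuity of $N$ gives (S3) for small enough $c$.

**Step 2: Derivatives of the Stein solution.** The $i$th derivative of a Bernstein basis polynomial of degree $B$ is at most $(2B)^i$ in absolute value on $[0,1]$. The derivatives of $\Phi$ decay faster than any power. Hence $|\bar b_j^{(i)}(u)|\le CB^k\langle u\rangle^{-i}$ for $0\le i\le k$.

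Because $\bar b_j$ has Gaussian mean zero,
$$g_j(u)=\int_0^\infty\bar b_j(u+r)e^{-ur-r^2/2}dr=-\int_0^\infty\bar b_j(u-r)e^{ur-r^2/2}dr.$$
Differentiate the first expression when $u\ge0$ and the second when $u\le0$. Using $\int_0^\infty r^ie^{-|u|r-r^2/2}dr\le C\langle u\rangle^{-i-1}$, we obtain
$$|g_j^{(i)}(u)|\le CB^k\langle u\rangle^{-1-i},\qquad0\le i\le k.\tag{S4}$$

**Step 3: Derivatives of $F_j$.** For a multi-index $\beta=(\beta_\tau)_{|\tau|\le k}$, define
$$w(\beta)=\sum_\tau|\tau|\beta_\tau,\qquad e(\beta)=\sum_{|\tau|\ge3}(|\tau|-2)\beta_\tau.$$
We show that, for $|\beta|\le k$ and $v>0$,
$$|\partial_{\mathbf t}^\beta F_j|\le CB^k\langle u\rangle^{-1}\,v^{-(1+w(\beta))/2}\,R^{-e(\beta)}.\tag{S5}$$

Write $F_j=v^{-1/2}H_0(u,\mathbf y)$, where $H_0=\psi(KN(\mathbf y))g_j(u)$. For a multi-index $\gamma$ in the $\mathbf y$ coordinates, let $\deg\gamma$ be the sum of the degrees of the differentiated coordinates. Say that $H(u,\mathbf y)$ has *type* $(q,r)$ if
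$$|\partial_u^i\partial_{\mathbf y}^\gamma H|\le CB^k\langle u\rangle^{-1-i}N(\mathbf y)^{-q-\deg\gamma}\qquad\text{whenever }i+|\gamma|\le r.$$

Homogeneity gives $|\partial^\gamma N|\le CN^{1-\deg\gamma}$. The derivatives of $\psi$ are bounded and vanish beyond 1. By the chain rule, $|\partial^\gamma\{\psi(KN)\}|\le CN^{-\deg\gamma}$, uniformly in $K$. Together with (S4), this shows that $H_0$ has type $(0,k)$.

Let $\mathcal E=\sum_{|\tau|\ge3}y_\tau\partial_{y_\tau}$. For any exponent $\nu$, the chain rule gives
$$\begin{aligned}
\partial_{t_\bullet}(v^{-\nu}H)&=v^{-\nu-1/2}\Big(\partial_u-\frac{u}{K+u^2}\mathcal E\Big)H,\\
\partial_v(v^{-\nu}H)&=v^{-\nu-1}\Big(-\nu-\frac u2\partial_u-\frac{k+1}{2(k-1)}y_0\partial_{y_0}-\sum_{|\tau|\ge3}\frac{|\tau|}2y_\tau\partial_{y_\tau}+\frac{u^2}{2(K+u^2)}\mathcal E\Big)H,\\
\partial_{t_\tau}(v^{-\nu}H)&=v^{-\nu-|\tau|/2}(1+u^2/K)^{-1/2}\,\partial_{y_\tau}H\qquad(|\tau|\ge3).
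\end{aligned}\tag{S6}$$

Each of $u/(K+u^2)$, $u^2/(K+u^2)$, and $(1+u^2/K)^{-1/2}$ has $i$th derivative bounded by $C\langle u\rangle^{-i}$, uniformly in $K\ge1$. By the product rule, the first two operators in (S6) take type $(q,r)$ to type $(q,r-1)$. The third takes it to type $(q+|\tau|-2,r-1)$. Induction on $|\beta|$ proves (S5).

**Step 4: A pointwise expansion.** Assume $K\ge2/c$. Fix $\mathbf x$ with $R=R(\mathbf x)\le2/K$, and write $\chi=\psi(KR)$. We show that
$$\Big|\sum_sx_sF_j(\mathbf x^{(s)})-\chi\,\bar b_j(u)\Big|\le C_*B^kR,\tag{S7}$$
where $C_*$ depends only on $k$.

Expand $F_j(\mathbf T-\nabla_s\mathbf T)$ about $\mathbf T=\mathbf T(\mathbf x)$, with a Lagrange remainder of order $k$. Step 1 keeps the segment inside $\{v>0\}$. After multiplying by $x_s$ and summing over $s$, a multi-index with $|\beta|<k$ contributes
$$\frac{(-1)^{|\beta|}}{\beta!}\,\partial^\beta F_j(\mathbf T)\sum_sx_s(\nabla_s\mathbf T)^\beta.$$

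The term $\beta=0$ equals $\chi ug_j(u)$. By (S6), the term with a single derivative in $t_\bullet$ equals
$$-V\partial_{t_\bullet}F_j=-\chi g_j'(u)+\frac{ug_j(u)}{K+u^2}\,\mathcal E\chi.$$
We have $|ug_j|\le CB^k$ and $|\mathcal E\chi|\le CKR$, so the last summand is at most $CB^kR$ in absolute value. By (3), these two terms sum to $\chi\bar b_j(u)$ up to the allowed error.

Every other multi-index satisfies
$$w(\beta)-e(\beta)=\beta_\bullet+2\sum_{|\tau|\ge2}\beta_\tau\ge2.\tag{S8}$$
Write $w=w(\beta)$ and consider two cases.

If $w\le k-1$, then (4) identifies $\sum_sx_s(\nabla_s\mathbf T)^\beta$ as $T_\tau$ for a tree with $w+1\in\{3,\dots,k\}$ vertices. By the definition of $R$,
$$\Big|\sum_sx_s(\nabla_s\mathbf T)^\beta\Big|\le\langle u\rangle V^{(w+1)/2}R^{w-1}.$$

If $w\ge k$, then (S1) and (S2) give
$$\sum_s|x_s(\nabla_s\mathbf T)^\beta|\le CS\Delta^w=CV^{(w+1)/2}y_0^{k-1}(\Delta/\sqrt V)^{w-k}\le CV^{(w+1)/2}R^{w-1}.$$
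This case includes all the remainder terms. Their derivatives are evaluated at intermediate points, where (S3) applies.

In both cases, (S5) bounds the contribution by $CB^kR^{w(\beta)-1-e(\beta)}$. By (S8) and $R\le1$, this is at most $CB^kR$. The number of multi-indices depends only on $k$, so (S7) follows.

**Step 5: Positivity.** Take $K_k=\max(2/c,4C_*)$. Since $\sum_jg_j=0$, we have $\sum_j\pi_j=1$.

Suppose first that $R(\mathbf x)>2/K$, which includes the case $V(\mathbf x)\le0$. If some $F_j(\mathbf x^{(s)})$ were nonzero, then $R(\mathbf x^{(s)})<1/K$. Step 1, started from $\mathbf x^{(s)}$, would give $R(\mathbf x)<2/K$, a contradiction. Hence $\pi_j(\mathbf x)=1/(B+1)$ for all $j$, and (7) is trivial.

Now suppose that $R\le2/K$. The function $\psi$ satisfies $\min(r,1)\le1-\psi(r)\le2r$. Thus $1-\chi\ge KR/2$, and the choice of $K$ gives
$$C_*B^kR\le\frac{KR}{4B}\le\frac{1-\chi}{B+1}.$$
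By (S7),
$$\Big|\pi_j-\chi b_j(u)-\frac{1-\chi}{B+1}\Big|\le\frac{1-\chi}{B+1}.$$
It follows that $\pi_j\ge\chi b_j(u)\ge0$ and $\sum_j|\pi_j-b_j(u)|\le3(1-\chi)\le6KR$. This proves part 1.

**Step 6: The null distribution.** Each $F_j$ is bounded, because $g_j$ is bounded and $V$ is bounded away from zero where $y_0<1/K$. For $\alpha=(i+1)/(B+1)$, put $F_{\le i}=\sum_{j\le i}F_j$. By (6),
$$\Pr(p\le\alpha)=\alpha+\sum_s\mathbb E\Big[\mathbb E\{W_s\mid W_l,\ l\notin\mathcal I(s)\}\,F_{\le i}(\mathbf W^{(s)})\Big].$$
Part 2 follows at once.

The function $\sum_{j\le i}\bar b_j$ is nondecreasing and has Gaussian mean zero. Its Gaussian integral over any interval $(u,\infty)$ is therefore nonnegative. By (3), $F_{\le i}\ge0$, which proves part 3. $\square$

### S1.3 Proof of Theorem 3

We may assume $\epsilon\le1$. Since $\sigma^2\le S\Delta_0\le S\Delta$, definition (8) gives
$$\Delta\le\epsilon\sigma,\qquad S\Delta_0^3\le S\Delta\Delta_0^2\le\epsilon^2\sigma^4.\tag{S9}$$

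We use two known results for a sum $T$ of $S$ centered variables in $[-1,1]$ whose dependency graph has neighborhoods of size at most $\Delta_0$. The first is the cumulant bound of Féray, Méliot and Nikeghbali (2016, Chapter 9):
$$|\operatorname{cum}_r(T)|\le2^{r-1}r^{r-2}S\Delta_0^{r-1}.\tag{S10}$$
The second follows from Janisch and Lehéricy (2023, Theorem 2.4):
$$\sup_t|\Pr(T\le\sigma t)-\Phi(t)|\le C\Big\{\frac{|\mathbb ET^3|}{\sigma^3}+\frac{S\Delta_0^3}{\sigma^4}+\frac{(S\Delta_0^3)^{1/2}}{\sigma^2}+\frac{\Delta_0}\sigma\Big\}.\tag{S11}$$

**Step 1: The third moment.** We control the third cumulant through the higher ones, an idea used qualitatively by Janson (1988). Let $\Lambda(\theta)=\log\mathbb Ee^{\theta T}$, which is convex and real analytic. By (S10) and $r^{r-2}\le e^r(r-2)!$, its Taylor series converges for $|\theta|<1/(2e\Delta_0)$. For $|\theta|\le1/(4e\Delta_0)$, summing that series gives
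$$0\le\Lambda''(\theta)\le\sigma^2+\theta\,\mathbb ET^3+CS\Delta_0^3\theta^2.$$
Take $\theta=\pm\sigma/\{4e(S\Delta_0^3)^{1/2}\}$, which is allowed because $\sigma^2\le S\Delta_0$. We obtain
$$|\mathbb ET^3|\le C\sigma(S\Delta_0^3)^{1/2}\le C\epsilon\sigma^3.\tag{S12}$$
The right side of (S11) is therefore at most $C\epsilon$.

**Step 2: Moments of the diagnostics.** We show that
$$\|V-\sigma^2\|_2\le C\epsilon\sigma^2,\qquad\|T_\tau\|_2\le C\epsilon^{m-2}\sigma^m\quad(3\le m=|\tau|\le k).\tag{S13}$$

In a tuple, link two positions if their entries are equal or adjacent in $G_0$. If some position has no link, the corresponding monomial has mean zero.

Consider connected $r$-tuples in which every position has a link. Their links form $q\le r/2$ components. The positions then admit a spanning tree with $r-q$ links and $q-1$ further edges, where each further edge joins entries adjacent in $G$. For each $q$, the number of such tuples is at most
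$$CS\Delta^{q-1}\Delta_0^{r-q}.\tag{S14}$$

Two monomials of $T_\tau$ have zero covariance unless their concatenation is connected and has a link at every position. Applying (S14) with $r=2m$, and then (S9), gives
$$\operatorname{Var}(T_\tau)\le CS\Delta^{m-1}\Delta_0^m\le C\epsilon^{2m-2}\sigma^{2m}\qquad(2\le m\le k).$$
By (2), $\mathbb EV=\mathbb ET^2=\sigma^2$. This proves the first bound in (S13).

It remains to bound the means. For $m\ge4$, apply (S14) with $r=m$. Since $m-q\ge2$,
$$|\mathbb ET_\tau|\le CS\Delta_0^2\Delta^{m-3}\le C\epsilon^{m-2}\sigma^m.$$
There are two trees with $m=3$. Applying (2) to $V$ and to $T^2$ gives
$$\mathbb ET_{[[\bullet]]}=\mathbb E(TV),\qquad\mathbb ET^3=\mathbb E\sum_sW_s\{T^2-(T-\nabla_sT)^2\}=2\mathbb E(TV)-\mathbb ET_{[\bullet,\bullet]}.$$
Moreover, $|\mathbb E(TV)|\le\sigma\|V-\sigma^2\|_2\le C\epsilon\sigma^3$. With (S12), this completes the proof of (S13).

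**Step 3: Coupling.** Let $E=\{V\ge\sigma^2/2\}$. By (S13), $\Pr(E^c)\le C\epsilon^2$. On $E$,
$$R\le C\epsilon+C\sum_{3\le|\tau|\le k}\big|T_\tau/\sigma^{|\tau|}\big|^{1/(|\tau|-2)}.$$
Jensen's inequality and (S13) give $\mathbb E(R\mathbf 1_E)\le C\epsilon$.

Given $\mathbf W$, the oracle's count is binomial with $B$ trials and success probability $Q(T)$, where $Q(t)=\Pr(T^{(1)}\ge t)$. By Step 1 and the boundedness of $t\Phi'(t)$, on $E$ we have
$$|Q(T)-\{1-\Phi(u)\}|\le C\epsilon+C|V/\sigma^2-1|.$$
Two binomial laws with $B$ trials differ in total variation by at most $B$ times the difference of their success probabilities. Combining this with (7), a maximal coupling given $\mathbf W$ satisfies
$$\Pr(p\ne p^{\mathrm{or}})\le\Pr(E^c)+3K\,\mathbb E(R\mathbf 1_E)+CB\epsilon\le CK\epsilon.\qquad\square$$

### S1.4 Proof of Corollary 1

Write $\mu_s=\mathbb EW_s$, $M=\sum_s\mu_s$, and $\boldsymbol\xi=\mathbf W-\boldsymbol\mu$. The vector $\boldsymbol\xi/2$ satisfies Conditions 1 and 2. By homogeneity, (S13) holds for $\boldsymbol\xi$, and $T(\boldsymbol\xi)/\sigma$ converges in distribution to $\mathcal N(0,1)$. Since $\mu_s\ge0$, Lemma S1 gives
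$$|T_\tau(\mathbf W)-T_\tau(\boldsymbol\xi)|\le C\Delta^{|\tau|-1}M.\tag{S15}$$

If $h<\infty$, then $M=O(\sigma)$. By (S9), (S13), and (S15), $V(\mathbf W)/\sigma^2\to1$ in probability and $R(\mathbf W)=O_P(\epsilon)$. Also, $u$ converges in distribution to $\mathcal N(h,1)$.

If $h=\infty$, put $\bar\mu_s=\sum_{l\in\mathcal I(s)}\mu_l\in[0,\Delta]$. Then
$$V(\mathbf W)=V(\boldsymbol\xi)+2\sum_s\bar\mu_s\xi_s+\sum_s\mu_s\bar\mu_s.$$
The middle sum has mean zero and variance at most $S\Delta^2\Delta_0=o(\sigma^4)$. The last sum lies in $[0,\Delta M]$. Hence $\sigma^2/2\le V\le2\sigma^2+\Delta M$ with probability tending to one. Also $T/M\to1$ in probability and $M/\Delta\to\infty$, so $u\to\infty$ in probability.

For $m=|\tau|\ge3$, the denominator of $y_\tau$ is at least $V^{(m-1)/2}\max(\sqrt V,|T|/\sqrt K)$. By (S13) and (S15),
$$|y_\tau|=O_P\big(\epsilon^{m-2}+\sqrt K\,\epsilon^{m-1}\big)=O_P(\epsilon^{m-2}).$$
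Since $y_0=O_P(\epsilon)$, we again have $R=O_P(\epsilon)$.

In both cases $KR\to0$ in probability. By (7) and $B\to\infty$, the difference $p-\{1-\Phi(u)\}$ tends to zero in probability. The result follows. $\square$

### S1.5 Proof of Theorem 4

For part 1, the two terms of (8) are
$$O\big(S^{(a+2a_0-1)/2}\big)\qquad\text{and}\qquad O\big(S^{\{1-k(1-2a)\}/\{2(k-1)\}}\big).$$
Both exponents are negative.

For part 2, let $\operatorname{clip}(t)=\max\{-1,\min(t,1)\}$. We consider two cases.

**Case 1: $a>1/2$.** We use rare contamination, as in Bahadur and Savage (1956). Let $G_0$ be empty. Let $G$ consist of disjoint cliques whose common size is the largest power of two not exceeding $S^a$. Under $P_h$, the scores are independent signs with mean $\mu=\operatorname{clip}(h/\sqrt S)$. The stated properties of $P_h$ are immediate.

Define $Q_h$ by drawing from $P_h$ and then modifying each clique independently. With probability $|\mu|/(1+|\mu|)$, replace all its scores by $-\operatorname{sign}(\mu)$. Every score now has mean zero, so $Q_h\in\mathcal P(G)$.

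There are at most $2S^{1-a}$ cliques, so $d_{\mathrm{TV}}(P_h,Q_h)\le2|h|S^{1/2-a}\to0$. Thus $\limsup\mathbb E_{P_h}\varphi\le\alpha$ for each $h$. Fatou's lemma, applied to $1-\mathbb E_{P_h}\varphi$, gives (9).

**Case 2: $a\le1/2$ and $a+2a_0>1$.** Here $a_0>1/4$. Let $r$ be the largest power of two with $4r\le S^{a_0}$. Let $\ell\ge1$ be the largest power of two with $4r\ell\le S^a$. Then $r^3\ell$ has order $S^{a+2a_0}$.

*Step 1: The graphs.* Divide the $S$ vertices into $m=S/r$ blocks of size $r$. Divide the blocks into groups of $\ell$ blocks each.

Place a 3-regular graph on the blocks whose Laplacian $\mathbf L$ has all eigenvalues at least $1/10$ on $\mathbf 1^\perp$. Such a graph exists for every large even $m$, because the second adjacency eigenvalue of a random 3-regular graph is at most $2\sqrt2+o(1)$ with probability tending to one (Friedman, 2008).

Let $G_0$ join vertices in the same or adjacent blocks. Let $G$ also join vertices in the same group. Then $\Delta_0=4r\le S^{a_0}$ and $\Delta\le(\ell+3)r\le S^a$.

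*Step 2: The alternatives.* Given $\boldsymbol\theta\in\mathbb R^m$, draw the scores as independent signs, with mean $\operatorname{clip}(\theta_i)$ in block $i$. Put $\zeta=(\log S)^{-2}$. Define $P_h$ by drawing
$$\boldsymbol\theta\sim\mathcal N\big(hS^{-1/2}\mathbf 1,\ \zeta\mathbf L\big).$$
Uncorrelated Gaussian subvectors are independent, so $G_0$ is a dependency graph. By symmetry, $\mathbb EW_s$ has the sign of $h$.

For fixed $h$, the Gaussian tail bound shows that $\max_i|\theta_i|\le(\log S)^{-1/4}$, except on an event of probability $o(S^{-2})$. Since $\mathbf L\mathbf 1=\mathbf 0$, we have $r\sum_i\theta_i=h\sqrt S$ almost surely. Outside the exceptional event, $T$ therefore has conditional mean $h\sqrt S$ and conditional variance $S\{1-o(1)\}$. Hence $\sigma^2/S\to1$. The Berry–Esseen theorem, applied conditionally, shows that $T/\sqrt S$ converges to $\mathcal N(h,1)$.

*Step 3: An indistinguishable null law.* The mixture $\bar P=\int P_h\,\mathcal N(0,A^2)(dh)$ corresponds to $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_0)$, where
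$$\boldsymbol\Sigma_0=\zeta\mathbf L+(A^2/S)\mathbf 1\mathbf 1^\top.$$
Let $\mathbf M$ be the $m\times m$ matrix with entry one for two blocks in the same group, and zero otherwise. Define $Q$ by drawing $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_1)$, where
$$\boldsymbol\Sigma_1=\zeta\mathbf L+\frac{A^2}{r\ell}\mathbf M.$$
Under $Q$, the scores have mean zero and dependency graph $G$. Thus $Q\in\mathcal P(G)$.

Both covariance matrices have eigenvector $\mathbf 1$ with eigenvalue $A^2/r$. They therefore differ only on $\mathbf 1^\perp$, where $\boldsymbol\Sigma_0\succeq(\zeta/10)\mathbf I$ and $\boldsymbol\Sigma_1-\boldsymbol\Sigma_0=A^2\mathbf M/(r\ell)$.

Let $\lambda_i\ge0$ be the eigenvalues of $\boldsymbol\Sigma_0^{-1/2}(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\boldsymbol\Sigma_0^{-1/2}$. Since $\|\mathbf M\|_F^2=m\ell$, the Kullback–Leibler divergence of $\mathcal N(\mathbf 0,\boldsymbol\Sigma_1)$ from $\mathcal N(\mathbf 0,\boldsymbol\Sigma_0)$ is
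$$\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac14\sum_i\lambda_i^2\le\frac{25A^4\,m\ell}{\zeta^2r^2\ell^2}=\frac{25A^4\,S(\log S)^4}{r^3\ell}\to0.$$

The scores are generated from $\boldsymbol\theta$ by the same rule under both laws. Pinsker's inequality therefore gives $d_{\mathrm{TV}}(\bar P,Q)\to0$. Consequently,
$$\limsup_S\mathbb E_{\bar P}\varphi=\limsup_S\mathbb E_Q\varphi\le\alpha,$$
which is (9). $\square$
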